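\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb,epigraph}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\I}{^{\mathrm{I}}}
\newcommand{\II}{^{\mathrm{II}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{protocol}[theorem]{Protocol}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{An elementary proof of Jeffreys's law\\for long-term forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Vovk proved that two forecasters who keep predicting the whole infinite future
  must come to agree in total variation,
  or else a gambler becomes infinitely rich at the expense of one of them.
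  This note gives a shorter and more elementary proof.
  Each bet is on a single event,
  and the only calculation is the expansion of $(1+\epsilon u)(1+\epsilon v)$.
  Hellinger integrals, martingale convergence,
  and positivity of the forecasts are not needed.
  The same argument proves Vovk's extension of the theorem to radical probabilism.
\end{abstract}

\setlength\epigraphwidth{.7\textwidth}
\epigraph{\dots it is difference of opinion that makes horse-races.}%
  {Mark Twain, \emph{Pudd'nhead Wilson}}

\section{Introduction}

The subject of this note is the merging of probability forecasts
that cover all future observations at once.
The basic fact in this area is due to \citet{Blackwell/Dubins:1962}:
if one prior is absolutely continuous with respect to another,
then the total variation distance between their conditional distributions for the future
tends to zero, almost surely under the first prior.

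\citet{Vovk:2024} found a version that needs no priors.
His forecasters may revise their opinions as they please,
and the observations may be chosen by an adversary.
Even so, a gambler who never risks debt can make sure that either the forecasts merge
or his capital against one of the forecasters tends to infinity.
Statements of this kind go under the name of \emph{Jeffreys's law},
coined by \citet{Dawid:1984}.

Our aim is a simpler proof of Vovk's theorem, and its idea is as follows.
When the forecasters quote different prices for an event,
we buy a little of it from the cheaper one and sell a little of it to the dearer one.
Once the two prices have come together,
the product of our two capitals has grown.
Under persistent disagreement, therefore,
an arbitrarily small sum can be turned into one unit of money
against one of the forecasters.
Infinitely many traders, whose initial sums add up to one,
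will then earn infinitely many units.

Section~\ref{sec:basic} states the theorem,
and Sect.~\ref{sec:radical} states its extension to uncertain evidence.
Both are proved from scratch in Sect.~\ref{sec:proofs}.
Section~\ref{sec:comparison} says what has been removed from the original proof
and where the remaining ideas come from,
and Sect.~\ref{sec:conclusion} mentions what is left open.

\section{Jeffreys's law}
\label{sec:basic}

Observations belong to a finite set $\Y$.
We write $\Y^*$, $\Y^+$, and $\Y^\infty$
for the sets of finite, non-empty finite, and infinite sequences of observations.
The cylinder $[x]\subseteq\Y^\infty$ consists of the sequences that begin with $x\in\Y^*$.
A \emph{forecast} is a Borel probability measure on $\Y^\infty$,
and the total variation distance between two forecasts is
$\|P-Q\|:=2\sup_A|P(A)-Q(A)|$, the supremum being over Borel sets.
A \emph{portfolio} is a function $f:\Y^+\to\R$ with finite support.

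The following game is Protocol~3 of \citet{Vovk:2024}.
Every line that contains $i$ is executed for $i=\mathrm{I}$ and for $i=\mathrm{II}$.

\begin{protocol}\label{prot:basic}
  \textbf{Testing two forecasters:}
  \begin{tabbing}
    \quad\=\qquad\=\qquad\=\kill
    \>$\K^i_0:=1$\\
    \>FOR $n=1,2,\dots$:\\
    \>\>Forecaster $i$ chooses a forecast $P^i_n$\\
    \>\>Sceptic chooses a portfolio $f^i_n$\\
    \>\>Reality chooses $y_n\in\Y$.
  \end{tabbing}
  As soon as $P^i_{n+1}$ is known, Sceptic's capital against Forecaster $i$ becomes
  \begin{equation}\label{eq:capital}
    \K^i_n
    :=
    \K^i_{n-1}
    +
    \sum_{x\in\Y^*} f^i_n(y_nx)P^i_{n+1}([x])
    -
    \sum_{x\in\Y^+} f^i_n(x)P^i_n([x]).
  \end{equation}
\end{protocol}

The players see all earlier moves.
The forecast $P^i_n$ refers to the sequence $y_ny_{n+1}\dots$,
and $f^i_n(x)$ is the number, possibly negative, of tickets bought
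on this sequence beginning with $x$.
The second sum in \eqref{eq:capital} is what the tickets cost,
and the first is what they are worth one step later.
A strategy for Sceptic is \emph{valid} if, in every play,
its moves are portfolios and both capitals stay nonnegative.

\begin{theorem}[{\citealp[Theorem~4]{Vovk:2024}}]\label{thm:main}
  There is a valid strategy for Sceptic in Protocol~\ref{prot:basic}
  under which every play satisfies
  \begin{equation}\label{eq:goal}
    \|P\I_n-P\II_n\|\to0
    \quad\text{or}\quad
    \K\I_n\to\infty
    \quad\text{or}\quad
    \K\II_n\to\infty.
  \end{equation}
\end{theorem}

\section{Agnostic probabilism}
\label{sec:radical}

In the radical probabilism of \citet{Jeffrey:1968},
evidence shifts probabilities without making any observation certain.
Vovk's Protocol~5, which he calls agnostic, makes room for this.
Reality leaves the game,
and each forecast refers to the entire sequence $y_1y_2\dots$,
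which may never be revealed.

\begin{protocol}\label{prot:radical}
  \textbf{Testing two forecasters without Reality:}
  play as in Protocol~\ref{prot:basic}, omitting Reality's moves
  and replacing \eqref{eq:capital} by
  \begin{equation}\label{eq:capital-radical}
    \K^i_n
    :=
    \K^i_{n-1}
    +
    \sum_{x\in\Y^+} f^i_n(x)\bigl(P^i_{n+1}([x])-P^i_n([x])\bigr).
  \end{equation}
\end{protocol}

Nothing can be won here from forecasters who never change their minds,
so some agreement between them has to be assumed.

\begin{theorem}[{\citealp[Theorem~9]{Vovk:2024}}]\label{thm:radical}
  There is a valid strategy for Sceptic in Protocol~\ref{prot:radical}
  under which \eqref{eq:goal} holds in every play such that
  \begin{equation}\label{eq:weak}
    P\I_n([x])-P\II_n([x])\to0
    \quad\text{for each $x\in\Y^*$}.
  \end{equation}
\end{theorem}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
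\label{subsec:proof-main}

Call an event $E\subseteq\Y^\infty$ \emph{finitary}
if $E=B\times\Y^\infty$ for some $m\ge1$ and $B\subseteq\Y^m$.
We read $E$ as a statement about $y_1y_2\dots$.
At step $n$ it says that the future lies in the finitary event
$E_n:=\{\omega\in\Y^\infty: y_1\dots y_{n-1}\omega\in E\}$.
Its two prices and the \emph{gap} between them are
\[
  p_n(E):=P\I_n(E_n),
  \qquad
  q_n(E):=P\II_n(E_n),
  \qquad
  d_n(E):=q_n(E)-p_n(E).
\]
Sceptic knows these numbers when he makes his $n$th move.
The following routine facts are all that we need to know about the protocol.

\begin{lemma}\label{lem:prices}
  \leavevmode
  \begin{enumerate}
  \item[\upshape(a)]
    For each finitary $E$ and $s\in\R$, there is a portfolio at step $n$,
    called ``$s$ tickets on $E$'',
    that gains $s(p_{n+1}(E)-p_n(E))$ if used against Forecaster~I
    and $s(q_{n+1}(E)-q_n(E))$ if used against Forecaster~II.
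  \item[\upshape(b)]
    For each finitary $E$, $d_n(E)\to0$.
  \item[\upshape(c)]
    If $\|P\I_n-P\II_n\|>2c$, then $d_n(E)>c$ for some finitary $E$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Write $E_n=B\times\Y^\infty$ with $B\subseteq\Y^m$, $m\ge1$,
  and put $f^i_n:=s1_B$ in \eqref{eq:capital}.
  The second sum is $sP^i_n(E_n)$.
  The first is $sP^i_{n+1}(E_{n+1})$,
  since $E_{n+1}$ is the disjoint union of the $[x]$ with $y_nx\in B$.

  (b) For all large $n$, $E_n$ is $\emptyset$ or $\Y^\infty$, and so $d_n(E)=0$.

  (c) Passing to the complement if necessary,
  we find a Borel set $A$ with $P\II_n(A)-P\I_n(A)>c$.
  Let $\mu:=P\I_n+P\II_n$.
  There are finitary $F$ with $\mu(A\mathbin{\triangle}F)$ arbitrarily small.
  (The Borel sets that can be so approximated form an algebra containing the cylinders.
  It is a $\sigma$-algebra,
  since a countable union is approximated by its finite subunions.)
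  Hence $P\II_n(F)-P\I_n(F)>c$ for some finitary $F$,
  and we take $E:=\Y^{n-1}\times F$.
\end{proof}

Sceptic shares his money among traders $j=1,2,\dots$.
Trader $j$ has two purses, one for each forecaster,
and is given $2^{-j}$ in each.
He does nothing before step $j$ and then follows Algorithm~\ref{alg:trader}.
Against each forecaster, Sceptic plays the sum of the traders' portfolios.
At step $n$ there are at most $n$ of them, so the sum is a portfolio.
Since the gain in \eqref{eq:capital} is linear in the portfolio,
$\K\I_{n-1}$ is the total value of the first purses at the prices of step $n$,
and $\K\II_{n-1}$ is that of the second purses.

\begin{algorithm}[ht]
  \caption{Trader $j$, from step $j$ on; here $\epsilon:=2^{-j}$}
  \label{alg:trader}
  \begin{algorithmic}[1]
    \While{the values $a$ and $b$ of the two purses are both below $1$}
      \State Wait for a step $n$ with $d_n(E)>3\epsilon$ for some finitary $E$\label{l:open}
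      \State Hold $\epsilon a$ tickets on $E$ against I and $-\epsilon b$ tickets on $E$ against II
      \State Stop holding them at the first step $N>n$ with $d_N(E)<\epsilon$\label{l:close}
    \EndWhile
    \State Retire: never hold tickets again
  \end{algorithmic}
\end{algorithm}

(To be definite, in line~\ref{l:open} the trader takes the first suitable $E$
in a fixed enumeration of the finitary events.)

Consider one pass through the loop.
By Lemma~\ref{lem:prices}(a), the gains telescope.
At each step $t$ from $n$ to $N$
(or at each $t\ge n$, if there is no such $N$),
the purses are worth $a(1+\epsilon u)$ and $b(1+\epsilon v)$, where
\[
  u:=p_t(E)-p_n(E)\in[-1,1],
  \qquad
  v:=q_n(E)-q_t(E)\in[-1,1].
\]
As $\epsilon<1$, every purse stays positive, and so the strategy is valid.
For $t=N$ we have $u+v=d_n(E)-d_N(E)>2\epsilon$.
A completed pass therefore multiplies the product $ab$ by
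\begin{equation}\label{eq:key}
  (1+\epsilon u)(1+\epsilon v)
  =
  1+\epsilon(u+v)+\epsilon^2uv
  >
  1+2\epsilon^2-\epsilon^2
  =
  1+\epsilon^2.
\end{equation}
A new pass starts only if $ab<1$, so each trader starts only finitely many passes.

Now suppose that $\|P\I_n-P\II_n\|\not\to0$,
and take any trader for whom $6\epsilon<\limsup_n\|P\I_n-P\II_n\|$.
He cannot wait forever in line~\ref{l:open}, by Lemma~\ref{lem:prices}(c),
or in line~\ref{l:close}, by Lemma~\ref{lem:prices}(b).
Hence he retires, and from then on one of his purses holds at least $1$.
There are infinitely many such traders,
and for infinitely many of them this purse is for the same Forecaster~$i$.
Since no purse is ever negative,
$\K^i_n$ stays at or above $k$ once $k$ of these traders have retired.
Thus $\K^i_n\to\infty$.
\qed

\begin{remark}
  The finiteness of $\Y$ plays no real role.
  Let $\Y$ be any measurable space,
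  require $B$ to be measurable in the definition of a finitary event,
  and let Sceptic hold tickets on finitely many finitary events at each step,
  with the gains described in Lemma~\ref{lem:prices}(a).
  Parts (b) and (c) keep their proofs,
  so Theorem~\ref{thm:main} still holds
  (with any fixed rule for choosing $E$ in line~\ref{l:open}).
  An extension to infinite $\Y$ is one of the problems listed by \citet[Sect.~6]{Vovk:2024}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:radical}}

Put $p_n(E):=P\I_n(E)$ and $q_n(E):=P\II_n(E)$, and use the same traders.
Part (a) of Lemma~\ref{lem:prices} follows from \eqref{eq:capital-radical}
with $f^i_n:=s1_B$, where $E=B\times\Y^\infty$.
This already makes the strategy valid.
Part (c) is proved as before, with $E:=F$.
Part (b) holds in every play satisfying \eqref{eq:weak},
since a finitary event is a finite disjoint union of cylinders.
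The argument that follows the lemma now applies word for word.
\qed

\section{Comparison with known proofs}
\label{sec:comparison}

\subsection{Vovk's proof}

The only earlier proof of Theorems~\ref{thm:main} and~\ref{thm:radical} that we know
is that of \citet[Sect.~4]{Vovk:2024}, and we owe our outline to it.
He too waits for a disagreement above a threshold $2^{-j}$,
bets so that the product of two capitals grows,
and combines the resulting strategies over $j$.
There are four differences.
\begin{itemize}
\item
  He measures disagreement by the Hellinger integral.
  This requires inequalities comparing it with total variation,
  and also a lemma on its finite-horizon approximations,
  which he derives from Doob's convergence theorem for Radon--Nikodym derivatives.
  We use the definition of total variation directly.
  Our only measure theory is the approximation of one set in Lemma~\ref{lem:prices}(c).
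\item
  His bets come from the normalized geometric mean of the two forecasts.
  They involve division by the probabilities of cylinders,
  and the proof is written under the simplifying assumption that these are all positive.
  Our bets involve no division, so arbitrary forecasts are covered.
\item
  His mixture only makes one of the capitals unbounded.
  A further transformation of the strategy,
  quoted from \citet[Proposition~11.2]{Shafer/Vovk:2019},
  makes it tend to infinity.
  In our proof a single family of traders does both jobs,
  because a disagreement that persists for one trader persists for all later ones.
\item
  For Theorem~\ref{thm:radical} he needs a second calculation,
  based on uniform continuity and Jensen's inequality.
  Inequality \eqref{eq:key} serves for both theorems,
  as it only asks that the gap should shrink,
  whether or not the event is ever settled.
\end{itemize}

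\subsection{Proofs of the Blackwell--Dubins theorem}

The idea of proving merging by betting directly on what is in dispute
appears in \citet{Miller/Sanchirico:1999}.
They turn lasting disagreement between two Bayesians
into a sequence of uncorrelated bets that each is sure to win on average.
Their argument relies on fixed priors updated by conditioning,
and its conclusion holds almost surely.
Protocol~\ref{prot:basic} has no priors,
and the pathwise inequality \eqref{eq:key} takes the place of a law of large numbers.

Our proof also yields the Blackwell--Dubins theorem for finite $\Y$
without martingale convergence.
Let $P\I\ll P\II$ be probability measures on $\Y^\infty$,
and let $P^i_n$ be the conditional distribution of $y_ny_{n+1}\dots$ under $P^i$
given $y_1\dots y_{n-1}$
(any fixed forecast if the condition has probability zero).
Then $\K^i_n$ is a nonnegative function of $y_1\dots y_n$.
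Its $P^i$-expectation is $1$,
since each gain in \eqref{eq:capital} has conditional mean zero.
Fatou's lemma gives $P^i(\K^i_n\to\infty)=0$.
By absolute continuity, both of these events are $P\I$-null,
and \eqref{eq:goal} leaves $\|P\I_n-P\II_n\|\to0$ with $P\I$-probability one.

\subsection{One-step-ahead prediction}

For forecasts of the next observation only,
\citet{Dawid:1985} deduced asymptotic agreement from calibration.
Game-theoretic versions, with explicit lower bounds on the product of the two capitals,
can be found in \citet{Vovk:2009} and \citet[Sect.~10.7]{Shafer/Vovk:2019}.

The separate devices in Algorithm~\ref{alg:trader} are familiar from one-step-ahead betting.
Staking a small fixed fraction of the current capital
is how \citet[Chap.~3]{Shafer/Vovk:2001} prove the bounded strong law of large numbers.
Entering at one level and leaving at another
is Doob's upcrossing argument \citep[Chap.~VII]{Doob:1953},
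applied here to the gap between two prices.
Adding up stopped strategies is the usual way
to pass from unbounded capital to capital tending to infinity.

\section{Conclusion}
\label{sec:conclusion}

After Lemma~\ref{lem:prices}, the proof is no longer about probability.
It shows that, when two markets quote prices in $[0,1]$ for the same assets
and the gap tends to zero for each asset,
either the gap tends to zero uniformly over the assets
or Sceptic becomes infinitely rich in one of the markets.
Jeffreys's law is the case where the assets are the finitary events.

The price of this simplicity is slower growth.
One of our trades multiplies the product of the purses by at most $(1+\epsilon)^2$,
whereas one of Vovk's can multiply it by an arbitrarily large factor
if the forecasts are nearly singular.
His bets thus seem better suited to the problem, which he raises and we do not address,
of finding a quantitative form of Theorem~\ref{thm:main}.

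\end{document}
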